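# Matrix Completion from the Fewest Entries: The Optimal Detectability Transition for Gaussian Factors of Large Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank matrix can be partly predicted from a bounded number of random entries per row. We ask how small this number can be, and how accurate the prediction is near the limit. The matrix is $n\times m$, has standard Gaussian factors of rank $r$, and is observed without noise on about $\epsilon\sqrt{nm}$ random entries. The dimensions tend to infinity at fixed $r$ and fixed ratio $\alpha=m/n$, and $r$ is then taken large. We show that the cavity criterion given by Saade, Krzakala and Zdeborová for their algorithm MaCBetH places its transition at $\epsilon=r+2+o(1)$. We prove that the information-theoretic transition is at $\epsilon=r+1+o(1)$, for every $\alpha$. At $\epsilon=r+c$ with $c<1$ and $r$ large, no estimator asymptotically beats the zero matrix. For $c>1$, the largest fraction of the variance that can be explained is asymptotic to $4\sqrt\alpha\,(c-1)^2/[(1+\sqrt\alpha)^2r^2]$, and a polynomial-time algorithm attains it.

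## I. Introduction

Completing a low-rank matrix exactly from random entries requires a number of entries per row that grows with the dimension. A bounded number is enough to predict part of it. Saade, Krzakala and Zdeborová [1] studied this regime for Gaussian factors and proposed a spectral algorithm, MaCBetH, based on the Bethe Hessian. Their cavity analysis predicts that it finds the hidden factors, in part, from $C(r)\,r\sqrt{nm}$ entries, with $C(r)\to1$ at large rank. They left open the location of the information-theoretically optimal transition.

Our first question is how far this transition can be lowered by *any* method. Since the leading term $r$ is expected to be common to MaCBetH and to optimal inference, the question concerns the next term. Our second question is the smallest possible mean-square error near the transition.

We answer both questions at large rank. The transition predicted for MaCBetH is at $(r+2+o(1))\sqrt{nm}$ entries, and the optimal one is at $(r+1+o(1))\sqrt{nm}$. For a square matrix, one entry per row can thus be saved, and no more. The saving comes from the lengths of the rows of the factors. Their fluctuations cost two entries per row, and the data determine them well enough to recover exactly one. Most of the work lies in the lower bound, which holds regardless of running time.

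Section II states the results and relates them to earlier work. Section III describes and motivates the algorithm. Section IV analyzes it and locates the transition of MaCBetH. Section V proves the lower bound.

## II. Problem definition and relation to other works

Let $M=XY^T$, where $X\in\mathbb R^{n\times r}$ and $Y\in\mathbb R^{m\times r}$ have independent standard Gaussian entries and $m=\lfloor\alpha n\rfloor$. Each entry of $M$ is revealed independently with probability $p=\epsilon/\sqrt{nm}$.

The revealed entries are the edges of a bipartite graph $\mathcal G$. Rows are vertices of type $1$ and columns are vertices of type $2$, with limiting mean degrees
$$d_1=\epsilon\sqrt\alpha,\qquad d_2=\epsilon/\sqrt\alpha .$$
We write $\nu$ for a type, $\nu'$ for the other type, and $x_v\in\mathbb R^r$ for the row of $X$ or $Y$ attached to a vertex $v$.

The fraction of the variance explained by an estimator $\hat M$ is
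$$\Gamma(\hat M)=1-\frac{\mathbb E\|\hat M-M\|_F^2}{rnm},$$
so that its root-mean-square error is $\sqrt{r(1-\Gamma)}$. Let $\Gamma_n^*$ be the maximum of $\Gamma$ over all estimators. It is nondecreasing in $\epsilon$. The optimal transition is
$$\epsilon^*(r,\alpha)=\sup\{\epsilon:\ \Gamma_n^*\to0\text{ as }n\to\infty\}.$$
Detectability here means correlation with the hidden matrix, as in the retrieval phase of [1]. Finding the integer $r$ alone has no such transition when the Gaussian law is known, since $\mathbb EM_{ij}^2=r$.

**Theorem 1.** *Fix $\alpha>0$ and $c\in\mathbb R$, and let $\epsilon=r+c$.*

*(a) If $c<1$, there is $r_0(c,\alpha)$ such that $\lim_{n\to\infty}\Gamma_n^*=0$ for every $r\ge r_0$.*

*(b) If $c>1$, then as $r\to\infty$ both $\liminf_n\Gamma_n^*$ and $\limsup_n\Gamma_n^*$ equal*
$$\frac1{r^2}\left(\frac{4\sqrt\alpha}{(1+\sqrt\alpha)^2}\,(c-1)^2+o(1)\right).\tag{1}$$
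*The value (1) is attained by a randomized estimator that, for fixed $r,c,\alpha$, uses a number of arithmetic operations polynomial in $n$.*

*In particular, $\epsilon^*(r,\alpha)=r+1+o(1)$.*

The critical value $\epsilon_c=C(r)\,r$ of MaCBetH is defined in [1, Eqs. (10)–(11)] through two functions $\lambda(\beta)$ and $\mu(\beta)$, recalled in Sec. IV C. Let $\beta_{\rm SG}$ solve $\epsilon\lambda(\beta_{\rm SG})=1$. A retrieval phase exists when $\epsilon\mu(\beta)$ reaches $1$ at some $\beta<\beta_{\rm SG}$.

**Proposition 2.** *Let $\epsilon=r+c$, with $c$ fixed and $r$ large enough. If $c<2$, then $\epsilon\mu(\beta)<1$ for all $\beta\le\beta_{\rm SG}$. If $c>2$, then $\epsilon\mu(\beta_{\rm SG})>1$. Thus $\epsilon_c=r+2+o(1)$.*

Hence $C(r)-1\sim2/r$, which sharpens the numerical fit $O(r^{-3/4})$ of [1]. The proposition evaluates the cavity criterion. We do not prove that this criterion describes the spectrum of the Bethe Hessian, and Theorem 1 does not depend on it.

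Most guarantees for matrix completion determine the number of entries up to constant or logarithmic factors [2, 3, 4]. The closest rigorous works are those of Bordenave, Coste and Nadakuditi [5] and of Stephan and Massoulié [6]. They find spectral thresholds at bounded degree, but no lower bound for arbitrary estimators. Evaluated formally on Gaussian factors with the raw entries as weights, their non-backtracking Kesten–Stigum condition reads $\epsilon>r+2$. The leading order $\epsilon\simeq r$ was predicted by the replica method in a dense regime [7]. The related rigidity transition of random graphs occurs much later, at a degree close to twice the dimension [8].

Our lower bound passes to a tree, as in [9]. Entropy contraction was used for reconstruction on trees in [10, 11], and spins on a sphere were considered in [12]. The plan of first showing that the information is small, and then expanding the recursion, is that of Sly [13] and of Mossel, Sly and Sohn [14] for finitely many states. Here the observations are exact real numbers, so a message can carry infinite information. The lengths also form a hidden field that is partly revealed at every density. Our entropy inequality is proved by the heat-flow method of Carlen, Lieb and Loss [15]. The algorithm uses self-avoiding paths [16, 17] and color coding [18], with new vertex weights.

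## III. Algorithm and motivation

### A. The reweighted path algorithm

Define
$$\omega(N,S)=\min\Big\{1,\ \frac{r+N}{r^2+S}\Big\}.$$
Let $\gamma$ be a self-avoiding path and $v$ an interior vertex of it. Put $\omega_v^\gamma=\omega(N,S)$, where $N$ counts the revealed entries at $v$ other than the two on $\gamma$, and $S$ is the sum of their squares. The weight of the path is
$$T_\gamma=\mathbf 1\{\gamma\subset\mathcal G\}\prod_{e\in\gamma}M_e\prod_{v\text{ interior}}\omega_v^\gamma .$$

For $x\sim N(0,I_r)$, an independent $N\sim\mathrm{Poi}(d_\nu)$, and $\omega=\omega(N,|x|^2\chi^2_N)$, let
$$A_\nu=\frac{\mathbb E\,\omega|x|^2}{r},\qquad B_\nu=\frac{\mathbb E\,\omega^2|x|^4}{r},\qquad \tau_\nu=\frac{B_\nu}{d_{\nu'}A_\nu^2}.$$
When $\tau_1\tau_2<1$, set
$$\Gamma_0=\Big(1+\frac1r\Big)^{-4}\frac{(1-\tau_1\tau_2)^2}{(1+\tau_1)(1+\tau_2)} .$$

**Algorithm** (given $r,\epsilon,\alpha$ with $\tau_1\tau_2<1$)

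1. Set $k=\lceil2\log n/\log(1/(\tau_1\tau_2))\rceil$ and $\pi=(2k+2)!/(2k+2)^{2k+2}$.
2. Color the vertices independently and uniformly with $2k+2$ colors. For each row $i$ and column $j$, sum $T_\gamma/\pi$ over the paths from $i$ to $j$ with $2k+1$ edges and no repeated color.
3. Average over $\lceil n/\pi\rceil$ independent colorings, and call the result $T_{ij}$.
4. Output $\hat M_{ij}=\Gamma_0T_{ij}/Z_n$, where $Z_n=p\,(\epsilon^2A_1A_2)^k$.

Step 2 is a dynamic program over the starting vertex, the last edge and the set of colors used. Since $k=O(\log n)$ and $\pi\ge e^{-2k-2}$, the total cost is polynomial in $n$. The exponent depends on $r,\epsilon,\alpha$, and the algorithm is not intended for practical use.

### B. Motivation from the unknown lengths

This subsection is heuristic. The product of the entries along a path is a product of cosines, multiplied by a factor $|x_v|^2$ at each interior vertex. These factors act as noise. If $\omega|x|^2$ has relative variance $V_\nu$ at a vertex of type $\nu$, the condition $\tau_1\tau_2<1$ reads
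$$\epsilon^2>r^2(1+V_1)(1+V_2).$$
Constant weights give $V_\nu=2/r$, and hence $\epsilon>r+2$.

The weight $\omega$ estimates $|x|^{-2}$. The prior on $|x|^2$ is worth $r$ Gaussian samples and the revealed entries add about $d_\nu$ more, so $V_\nu\simeq2/(r+d_\nu)$. When $d_1d_2=r^2$,
$$\frac r{r+d_1}+\frac r{r+d_2}=1 .$$
This identity gives the threshold $r+1$ and explains why it does not depend on $\alpha$.

## IV. Analysis of performance in detection

### A. Computation of the moments

**Proposition 3.** *For fixed $r\ge2$, $\epsilon$ and $\alpha$ with $\tau_1\tau_2<1$, the algorithm satisfies $\liminf_n\Gamma(\hat M)\ge\Gamma_0$.*

*Proof.* In this proof $n\to\infty$, and constants may depend on $r,\epsilon,\alpha$. It suffices to show that
$$\mathbb E[M_{ij}T_{ij}]=(1+o(1))\,rZ_n,\qquad \mathbb ET_{ij}^2\le(1+o(1))\,rZ_n^2/\Gamma_0.\tag{2}$$
The colorings multiply each $T_\gamma$ by a factor that is independent of the data, with mean $1$ and variance at most $1/n$. We show below that $\sum_{\gamma,\gamma'}|\mathbb ET_\gamma T_{\gamma'}|=O(Z_n^2)$, so these factors can be ignored.

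*One pair of paths.* Fix paths $\gamma,\gamma'$ from $i$ to $j$ in the complete bipartite graph. Let $U$ be their joint vertex set, $U_0$ the set of shared vertices other than $i,j$, and $t$ the number of components of $\gamma\cap\gamma'$. Condition on the presence of both paths, on the set $F$ of other revealed edges inside $U$, and on the vectors outside $U$.

The edges leaving $U$ from different vertices are independent. Averaging over them replaces the product of the weights at $v$ by a function $\psi_v$ with values in $[0,1]$.

Freeze $i$, $j$, the vertices of degree more than two in $\gamma\cup\gamma'\cup F$, and their neighbors in that graph. There are $O(t+|F|)$ frozen vertices. At any other vertex, $\psi_v$ depends only on $x_v$, and no other weight depends on $x_v$. Integrating over $x_v$ gives one of the transfer matrices
$$\mathbb E[\psi_v\,x_vx_v^T],\qquad \mathbb E[\psi_v\,(x_v\otimes x_v)(x_v\otimes x_v)^T],$$
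according to whether $v$ lies on one path or on both.

Changing one outside vector changes these matrices by $O(1/n)$. By McDiarmid's inequality and Poisson approximation, they are within $n^{-1/4}$ of
$$A_\nu I\qquad\text{and}\qquad\frac{B_\nu}{r+2}\big(I+\mathrm{flip}+\mathrm{vec}(I)\mathrm{vec}(I)^T\big),$$
except with probability $e^{-n^{1/3}}$. The second matrix has norm $B_\nu$. Each frozen vertex contributes at most the fourth power of its length. The conditional expectation of $T_\gamma T_{\gamma'}$ is therefore at most, in absolute value,
$$C^{t+|F|}\prod_{v\text{ on one path only}}A_v\prod_{v\in U_0}B_v,$$
where a subscript $v$ stands for the type of $v$. On the exceptional event we use the bound $C^k$, whose total contribution below is $e^{-n^{1/3}}n^{O(1)}=o(Z_n^2)$. A given $F$ has probability at most $p^{|F|}$, and $\sum_{F\ne\emptyset}(Cp)^{|F|}=O(k^2/n)$.

*Summation over pairs.* The paths share $|U_0|+2-t$ edges. After summing over vertex labels, one intersection pattern contributes at most
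$$C^t\,Z_n^2\,p^{t-2}\prod_{v\in U_0}\tau_v\ \le\ (C')^t\,Z_n^2\,p^{t-2}(\tau_1\tau_2)^{|U_0|/2}.$$
There are at most $(Ck^3)^t$ patterns with $t$ components, so those with $t\ge3$ contribute $o(Z_n^2)$. The case $t=1$ is $\gamma=\gamma'$, and contributes $o(Z_n^2)$ by the choice of $k$. For $t=2$, the paths share exactly their first $h$ and last $h'$ edges. The bound is summable in $(h,h')$, so we may take the limit for each fixed $(h,h')$, with $F=\emptyset$ and the Poisson weights.

*The forks.* Let $v$ and $v'$ be the vertices where the paths separate and meet again. If $v$ is interior, its weight for one path is $\omega(N+1,S+(x_v\cdot x_w)^2)$, where $w$ is its neighbor on the other path only. This is at most $(1+1/r)\,\omega(N,S)$. By symmetry about the axis $x_v$,
$$\mathbb E_{x_w}\big[\omega(N+1,S+(x_v\cdot x_w)^2)\,\psi_w\,(x_v\cdot x_w)\,x_w\big]=b\,x_v,\qquad 0\le b\le(1+1/r)\,\omega(N,S)A_w .$$
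The same holds at $v'$. Each of the two arcs thus integrates to a nonnegative multiple of $x_v\cdot x_{v'}$.

After bounding the at most four coefficients $b$, we are left with a single path whose $h+h'+1$ entries and interior weights are all squared. Its expectation is $r\prod_{v\in U_0}B_v$. The pattern therefore contributes at most
$$\big((1+1/r)^4+o(1)\big)\,rZ_n^2\prod_{v\in U_0}\tau_v.$$
The sums over $h$ and $h'$ equal $(1+\tau_2)/(1-\tau_1\tau_2)$ and $(1+\tau_1)/(1-\tau_1\tau_2)$. This proves the second part of (2).

For the first part, apply the same conditioning to one path. Nonempty sets $F$ again have relative weight $O(k^2/n)$. For $F=\emptyset$, the conditional expectation of $M_{ij}T_\gamma$ is the trace of the product of its $2k$ transfer matrices, namely $(1+o(1))\,r(A_1A_2)^k$. There are $(1-o(1))(nm)^k$ paths, each present with probability $p^{2k+1}$. ∎

### B. The limit of large rank

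Let $\epsilon=r+c$ and $r\to\infty$. Outside the event $N>r^2-r$, whose probability is exponentially small,
$$\omega|x|^2-1=\frac{r(|x|^2-r)/|x|^2-(\chi_N^2-N)}{r^2/|x|^2+\chi^2_N}.$$
The numerator is asymptotically Gaussian with variance $2(r+d_\nu)$, and the denominator is asymptotic to $r+d_\nu$. The ratio is bounded in absolute value by $\big||x|^2-r\big|/r+|x|^2|\chi_N^2-N|/r^2$, which has fourth moment $O(r^{-2})$. Consequently
$$\tau_\nu=\frac r{d_{\nu'}}\Big(1+\frac2{r+d_\nu}+o(1/r)\Big),\qquad 1-\tau_1\tau_2=\frac{2(c-1)+o(1)}r .$$
Since $\tau_1\to\sqrt\alpha$ and $\tau_2\to1/\sqrt\alpha$, the number $\Gamma_0$ equals (1) when $c>1$. This proves the algorithmic part of Theorem 1.

### C. The phase transition of MaCBetH

*Proof of Proposition 2.* Write $M=x\cdot y$, and regard functions of $M$ as kernels on $L^2$ of the Gaussian measure. The quantity $\lambda(\beta)$ of [1] is the norm of the nonnegative kernel $\tanh^2(\beta M)$. Flipping the sign of each vector whose first coordinate is negative shows that
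$$\mu(\beta)=\lim_{s\to\infty}\langle f,\mathcal T^{2s}f\rangle^{1/2s},$$
where $\mathcal T$ has kernel $\tanh(\beta M)$ and $f$ is the sign of the first coordinate.

Since $\lambda(\beta)\ge\mathbb E\tanh^2(\beta M)$, the condition $\beta\le\beta_{\rm SG}$ forces $\beta=O(1/r)$. Write $\tanh(\beta M)=\beta M(1-h)$, where $0\le h\le\beta^2M^2/3$. Put $\bar h=\mathbb E[M^2h]/r=O(1/r)$.

The kernel $M$ is the orthogonal projection onto linear functions. The kernel $Mh$ has Hilbert–Schmidt norm $O(r^{-1/2})$. It commutes with rotations and kills even functions, so its nonzero eigenvalues have multiplicity at least $r$. Its operator norm is therefore $O(1/r)$, and its compression to linear functions is $\bar hI$. The linear part of $f$ has norm $\sqrt{2/\pi}$, so perturbation theory gives
$$\mu(\beta)=\beta\,\big(1-\bar h+O(r^{-2})\big).$$

The kernel $M^2/r$ has the simple eigenvalue $1+2/r$, with eigenfunction $|x|^2$. Its other eigenvalues are $2/r$ and $0$. The perturbation $M^2(2h-h^2)/r$ has norm $O(1/r)$, and its expectation in the normalized top eigenfunction is $2\bar h+O(r^{-3/2})$. Hence
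$$\lambda(\beta)=\beta^2r\,\big(1+2/r-2\bar h+O(r^{-3/2})\big).$$
Uniformly in $\beta\le\beta_{\rm SG}$, it follows that
$$(\epsilon\mu(\beta))^2=\epsilon\lambda(\beta)\,\frac{r+c}{r+2+O(r^{-1/2})}.\qquad∎$$

## V. Analysis of the optimal transition

Throughout this section $\epsilon=r+c$ and $r$ is large. Exchanging the types if necessary, we assume $\alpha\ge1$. Constants $C,c_0>0$ depend only on $c$ and $\alpha$, and $o(\cdot)$ refers to $r\to\infty$. A quantity is *negligible* if it is $O(r^{-A})$ for every $A$.

After reducing the problem to a tree, we show that each edge carries information $O(1/r)$. This makes the posterior mean almost linear in the incoming messages. We then measure the loss caused by the unknown lengths.

### A. Reduction to a tree

Consider the Galton–Watson tree in which a vertex of type $\nu$ has $\mathrm{Poi}(d_\nu)$ children of type $\nu'$. Each vertex carries an independent standard Gaussian vector, and each edge carries the inner product of its two ends. Write the vector at the root as $x=au$, with $a=|x|$.

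Let $\mathcal F^k$ be generated by the tree, all edge values, and all vectors at depth at least $k$. Let $\mathcal F=\bigcap_k\mathcal F^k$. For a root of type $\nu$, put
$$\mathbf m=\mathbb E[u\mid a,\mathcal F],\qquad q_\nu=\mathbb E|\mathbf m|^2 .$$
A subscript $l$ denotes the corresponding object for the subtree of a child $l$. The edge to this child carries $M_l=a\,a_lt_l$, where $t_l=u\cdot u_l$. The cosine $t_l$ is independent of the whole subtree of $l$.

**Lemma 4.** $\limsup_n\Gamma_n^*\le q_1q_2$.

*Proof.* To estimate $M_{ij}$, reveal in addition all vectors at distance at least $k$ from both $i$ and $j$. The two neighborhoods of radius $k$ converge in total variation to disjoint independent trees. On such a pair of trees, the posterior mean of $M_{ij}$ is the inner product of two independent isotropic vectors, each distributed as $\mathbb E[x\mid\mathcal F^k]$. Hence
$$\limsup_n\Gamma_n^*\le r^{-2}\prod_{\nu=1,2}\mathbb E_\nu\big|\mathbb E[x\mid\mathcal F^k]\big|^2 .$$
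As $k\to\infty$, each factor tends to $\mathbb E|\mathbb E[x\mid\mathcal F]|^2\le\mathbb E\,a^2|\mathbf m|^2$. This equals $rq_\nu$, because $\mathbf m$ is independent of $a$, as shown at the start of Sec. V C. ∎

We need some facts about the unit sphere of $\mathbb R^r$, whose uniform measure we denote by $\sigma$. Let $\Pi_k$ be the projection onto spherical harmonics of degree $k$, and $D_k$ its rank. Then $D_1=r$, and $D_k\ge r^2/2$ for $k\ge2$. Let $P_k$ be the Gegenbauer polynomial normalized by $P_k(1)=1$.

For a probability measure $\mu$ on the sphere, $\langle\cdot\rangle$ denotes the average over two independent samples $u,u'$, and $\rho=u\cdot u'$. We write $\langle\cdot\rangle_0$ when $\mu=\sigma$. The addition formula gives
$$\langle P_k(\rho)\rangle=\|\Pi_k\mu\|_2^2/D_k\ge0,\qquad \langle P_k(\rho)^2\rangle_0=1/D_k.$$
Laplace's formula is $P_k(\rho)=\mathbb E(\rho+i\sqrt{1-\rho^2}\,\xi)^k$, where $\xi$ is a coordinate of a uniform unit vector of $\mathbb R^{r-1}$. Taking moduli gives the first bound below, and Abel summation gives the second:
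$$|P_k(\rho)|\le\rho^2+\frac1{r-1}\quad(k\ge2),\qquad\qquad\sum_{k\ge0}\langle P_k(\rho)\rangle\le\Big\langle\frac1{1-\rho}\Big\rangle .\tag{3}$$

Let $y\sim\mu$ and $v\sim\sigma$ be independent, and let $t=v\cdot y$. By the Funk–Hecke formula, the density of $(v,t)$ with respect to the product of its marginals has the expansion
$$\sum_{k\ge0}P_k(t)\,(\Pi_k\mu)(v).\tag{4}$$
The corresponding $\chi^2$ divergence is $W(\mu)=\sum_{k\ge1}\langle P_k(\rho)\rangle$, and the density exists whenever $W(\mu)<\infty$. We write $K(\mu)$ for the corresponding relative entropy. It satisfies $K\le\log(1+W)$.

### B. An a priori bound on the information

In this subsection all lengths are revealed. Define $\mathcal S^k$ and $\mathcal S$ like $\mathcal F^k$ and $\mathcal F$, with cosines in place of edge values and directions in place of vectors. Here $\mu$ is the law of $u$ given $\mathcal S$. Our goal is the following bound.

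**Proposition 5.** *For both types, $\mathbb EW(\mu)\le C/r$.*

We will use a change of measure. Suppose that $u$ has prior $\mu_0$, and that the data have density $L(u)$ with respect to a fixed law. If $u'$ is a sample from the posterior, then for all $s,\Lambda>0$,
$$\mathbb P(|u-u'|\le s)\le\mathbb P(L(u)>\Lambda)+\Lambda\sup_{w\in\operatorname{supp}\mu_0}\mu_0(B(w,s)).\tag{5}$$
On a sphere of dimension $D$ and radius $R$, a ball of radius $sR$ centered on the sphere has normalized measure at most $s^D$.

Define the *energy* of a measure as $\mathcal E=\langle(1-\rho)^{-2}\rangle$. By (3), $\mathcal E\ge1+W$. The energy is convex in the measure, because its kernel is positive definite.

**Lemma 6.** *Let $k\le\infty$, with $\mathcal S^\infty=\mathcal S$. Let $\mathcal E_l$ be the energy of the law of $u_l$ given $\mathcal S_l^k$, and $\mathcal E$ that of the law of $u$ given all the pairs $(t_l,\mathcal S_l^k)$. Condition on the number of children and on the $\mathcal E_l$. For any set $\mathcal B$ of $b\le r-10$ children,*
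$$\mathbb E\,\mathcal E\le Cr^2\prod_{l\notin\mathcal B}\mathcal E_l^{\,4/(r-b-1)} .$$

*Proof.* The conditioning preserves independence and rotation invariance. By convexity we may reveal $u_l$ for $l\in\mathcal B$. Given these directions and their cosines, $u$ is uniform on a sphere of dimension $D=r-b-1\ge9$. Its radius $R$ satisfies $R^2\sim\mathrm{Beta}((r-b)/2,b/2)$, or $R=1$ if $b=0$. Hence $\mathbb ER^{-4}\le r^2$.

Let $L(u)$ be the likelihood of the other children, relative to the product of their marginal laws. Its conditional mean under the true law is at most $\Pi=\prod_{l\notin\mathcal B}\mathcal E_l$, which we may assume finite. Markov's inequality and (5), optimized over $\Lambda$, give
$$\mathbb P(|u-u'|\le sR\mid R)\le2(\Pi s^D)^{1/2}.$$
Since $D/2>4$, integration yields $\mathbb E[|u-u'|^{-4}\mid R]\le CR^{-4}\Pi^{4/D}$. Finally, $(1-\rho)^{-2}=4|u-u'|^{-4}$. ∎

Because $\alpha\ge1$, for large $r$ we have
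$$d_1\,\mathbb P(\mathrm{Poi}(d_2)>r-10)\le0.55\,r .\tag{6}$$
Indeed, the probability tends to $1/2$ if $\alpha=1$, and to $0$ if $\alpha>1$.

With exact observations, it is not automatic that the tree recursion survives the limit $k\to\infty$. The next lemma shows that it does.

**Lemma 7.** *Up to null sets, $\mathcal S$ is generated by the family $(t_l,\mathcal S_l)_l$, and $\mathcal F$ by the family $(M_l,\mathcal F_l)_l$. Moreover, $\mathbb E\,\mathcal E(\mu)\le r^C$.*

*Proof.* Let $\pi_\nu^k$ be the probability of infinite energy at depth $k$. Lemma 6 gives
$$\pi_\nu^{k+1}\le\mathbb P\big(\mathrm{Poi}(d_\nu\pi_{\nu'}^k)>r-10\big).$$
By (6), $\pi_1^k\le e^{-c_0r}$ for $k\ge2$. The bound $\mathbb P(\mathrm{Poi}(s)\ge b)\le(es/b)^b$ then gives $\pi_\nu^k\to0$ for both types.

Let $\tilde{\mathbb P}$ be the law under which the values on the edges at the root are replaced by independent standard Gaussians. Under $\tilde{\mathbb P}$ the first assertion holds, because decreasing intersections commute with joins of independent $\sigma$-fields. When all children have finite energy at depth $k$, the true values on these edges have a joint density given the children's data. So on $\mathcal S^{k+1}$ and on $\mathcal F^{k+1}$, the part of $\mathbb P$ singular to $\tilde{\mathbb P}$ has mass at most $d_\nu\pi_{\nu'}^k$. Thus $\mathbb P\ll\tilde{\mathbb P}$ on $\mathcal S$ and on $\mathcal F$, and the first assertion follows.

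For the second, let $H_\nu(w)=\mathbb E\min(\mathcal E,w)$ for type $\nu$, and $H=\max(H_1,H_2)$. Let $\mathcal E'$ denote the energy of a child, and put $\vartheta=14/r$. Apply Lemma 6 to the set of children with energy above $w$, when there are at most $0.7r$ of them. This gives
$$H_\nu(w')\le Cr^2\exp\Big(d_\nu\,\mathbb E[\min(\mathcal E',w)^\vartheta-1]\Big)+w'\,\mathbb P\Big(\mathrm{Poi}\big(d_\nu\mathbb P(\mathcal E'>w)\big)>0.7r\Big).\tag{7}$$

For a vertex of type 2, Lemma 6 with $\mathcal B$ containing all children, together with (6), gives $d_1\mathbb P(\mathcal E>r^3)\le0.6r$. Then (7) with $w=r^3$ gives $H_1(w_0)\le r^C$, where $w_0=e^{c_0r}$ and $c_0$ is small. Next, (7) with $w=w_0$ and Jensen's inequality give $H_2(w_0)\le r^C$.

Now suppose that $w\ge w_0$ and $H(w)\le w_0^{1/4}$. Then $\mathbb P(\mathcal E'>w)\le w^{-3/4}$, and
$$\mathbb E[\min(\mathcal E',w)^\vartheta-1]\le H(w_0)^\vartheta-1+H(w)\,w_0^{\vartheta-1}\le C(\log r)/r .$$
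By (7), $H(w^2)\le r^C\le w_0^{1/4}$, with $C$ independent of $w$. Iterating proves the claim. ∎

Let $D(\mu)$ be the relative entropy of $\mu$ with respect to $\sigma$.

**Lemma 8.** *If $D(\mu)<\infty$, then $\Delta(\mu):=D(\mu)/(r-1)-K(\mu)$ is nonnegative, and*
$$\langle\rho^2\rangle\le C\big(\langle\rho\rangle+\Delta(\mu)+1/r\big).$$

*Proof.* For a smooth positive density $f$, let $f_v$ be its average under the rotations that fix $v$. Then $K(f)=\int D(f_v)\,\sigma(dv)$. Let $e_v(y)$ be the unit tangent vector at $y$ pointing toward $v$. The gradient of $f_v$ is parallel to $e_v$, and $e_v\cdot\nabla f_v=(e_v\cdot\nabla f)_v$. By Jensen's inequality,
$$\int\frac{|\nabla f_v|^2}{f_v}\,d\sigma\le\int\frac{(e_v\cdot\nabla f)^2}{f}\,d\sigma .$$
For fixed $y$ and uniform $v$, the vector $e_v(y)$ is a uniform unit vector in a space of dimension $r-1$. So the right side averages to $(r-1)^{-1}\int|\nabla f|^2/f\,d\sigma$.

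The heat flow $\mu_s$ commutes with $f\mapsto f_v$, and it dissipates entropy at a rate equal to the Fisher information. Therefore $\Delta(\mu_s)$ decreases to $0$. Both entropies are continuous at $s=0$, by monotonicity and lower semicontinuity. Hence $\Delta(\mu)\ge\Delta(\mu_s)\ge0$.

Choose $s$ with $e^{-(r-1)s}=1/4$. The flow multiplies $\Pi_k\mu$ by a factor of at most $4^{-k}$, so (3) gives
$$K(\mu_s)\le W(\mu_s)\le\frac{\langle\rho\rangle}{16}+\frac1{240}\Big(\langle\rho^2\rangle+\frac1{r-1}\Big).$$
On the other hand, $\langle e^{r\rho^2/4}\rangle_0\le\sqrt2$. Apply the variational formula for entropy to $y\mapsto r(y\cdot u')^2/4$ and average over $u'\sim\mu$. Brownian motion started at $u$ has mean $u/4$ at time $s$, so Jensen's inequality gives $D(\mu_s)\ge r\langle\rho^2\rangle/64-1$. Subtracting the two bounds finishes the proof. ∎

*Proof of Proposition 5.* For type $\nu$, put $\iota_\nu=\mathbb EK(\mu)$ and $\bar q_\nu=\mathbb E\langle\rho\rangle$. Let $\iota=\max(\iota_1,\iota_2)$ and $\bar d_\nu=d_\nu/(r-1)$. By Lemma 7, $\iota\le C\log r$.

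*Step 1: the balance of information.* Let $\ell_l(u)$ be the likelihood of $O_l=(t_l,\mathcal S_l)$ relative to its marginal law. Put $L=\prod_l\ell_l$ and $\bar L=\int L\,d\sigma$. Then $\mu$ has density $L/\bar L$, so
$$\mathbb ED(\mu)=d_\nu\iota_{\nu'}-G_\nu,\qquad G_\nu=\mathbb E\log\bar L\ge0 .$$
Equivalently,
$$\iota_\nu=\bar d_\nu\,\iota_{\nu'}-\mathbb E\Delta(\mu)-\frac{G_\nu}{r-1}.\tag{8}$$
Substitute one of these two equations into the other. Since $\bar d_1\bar d_2=1+O(1/r)$, we obtain $\mathbb E\Delta(\mu)\le C\iota/r$ and $G_\nu\le C\iota$ for both types.

By the chain rule, $G_\nu$ is the expected sum, over the children $l$, of the mutual informations
$$I(O_l;O_{<l})=I(t_l;O_{<l},\mathcal S_l).$$
The variable $t_l$ is sub-Gaussian with variance proxy $1/r$. So this information is at least
$$\frac r2\,\mathbb E\big(\mathbb E[t_l\mid O_{<l},\mathcal S_l]\big)^2=\frac{\bar q_{\nu'}}2\,\mathbb E\big|\mathbb E[u\mid O_{<l}]\big|^2 .$$
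The best multiple of the estimator $\sum_{i\le l}t_i\,\mathbb E[u_i\mid\mathcal S_i]$ shows that
$$\mathbb E\big|\mathbb E[u\mid O_{\le l}]\big|^2\ge\frac{l\bar q_{\nu'}}{r+l\bar q_{\nu'}}.$$
Thus $G_\nu\ge c_0r\bar q_{\nu'}^2$. With Lemma 8, this gives for both types
$$\mathbb E\langle\rho\rangle+\mathbb E\langle\rho^2\rangle\le C\big(\sqrt{\iota/r}+1/r\big).\tag{9}$$

*Step 2: the smallest scale.* Under the true law, $\mathbb E\ell_l(u)\le r^C$ and $\mathbb E\ell_l(u)^{-1}\le1$. For $\vartheta=r^{-1/2}$, Taylor's formula therefore gives
$$\mathbb E\ell_l(u)^\vartheta\le1+\vartheta\iota_{\nu'}+C\vartheta^2\log^2r.$$
By Chernoff's bound for a compound Poisson sum, the event $\log L(u)>d_\nu\iota_{\nu'}+r^{3/4}$ has negligible probability. By (5), so does the event
$$|u-u'|\le s_\nu:=\tfrac12e^{-\bar d_\nu\iota_{\nu'}} .$$
By Lemma 7 and the Cauchy–Schwarz inequality, this last event contributes negligibly to $\mathbb E\langle(1-\rho)^{-1}\rangle$ and to $\mathbb E\langle|u-u'|^{-1}\rangle$.

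*Step 3: $\iota$ tends to zero.* For a uniform direction $v$, let $f$ be the density of $\sqrt r\,v\cdot u$ given $v$ and $\mu$, where $u\sim\mu$. Its mean $f_0$ is the density of $\sqrt r\,t_l$, and $f_0(z)\le Ce^{-z^2/4}$. We use the projection identity
$$\mathbb E\int f^2\,dz=f_0(0)\,\mathbb E\langle|u-u'|^{-1}\rangle$$
from Kaufman's energy method [19]. It follows by smoothing $f$ with a Gaussian of vanishing width.

The same identity for $\sigma$ gives $\int f_0^2\,dz\ge f_0(0)/\sqrt2$. Using Step 2 and (9), we find
$$\Xi:=\mathbb E\int(f-f_0)^2dz\le C\,\mathbb E\langle|\rho|\rangle+\frac{C\,\mathbb P(\rho>1/2)}{s_\nu}+\text{negligible}\le Cr^{-1/5}e^{\bar d_\nu\iota_{\nu'}} .$$
For $h>0$, we have $\log(f/f_0)\le\log\frac{f+h}{f_0+h}+\sqrt{h/f_0}$. Integrate against $f$ and apply Jensen's inequality to the first term. This gives
$$\iota_\nu\le\log(1+\Xi/h)+C\sqrt h.$$
Taking $h=r^{-1/10}$, we obtain
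$$\iota_\nu\le\big(\bar d_\nu\iota_{\nu'}-\tfrac1{20}\log r\big)_++Cr^{-1/20}.$$
If both positive parts were nonzero, we would have $(\bar d_1\bar d_2-1)\iota_1\ge\frac1{20}\log r-o(1)$. This contradicts $\iota\le C\log r$. So one of the $\iota_\nu$ is $o(1)$, and by (8) both are.

*Step 4: conclusion.* Now $s_\nu\ge0.4$. By (3), Step 2 and (9),
$$\iota_\nu\le\mathbb EW(\mu)\le\mathbb E\Big\langle\rho+\frac{\rho^2}{1-\rho}\Big\rangle\le C\big(\sqrt{\iota/r}+1/r\big).$$
Hence $\iota\le C/r$, and then $\mathbb EW(\mu)\le C/r$. ∎

### C. Linearization of the posterior mean

The lengths are now hidden again. Put $z_l=M_l/a=u\cdot x_l$, and from here on let $O_l=(z_l,\mathcal F_l)$. The pair $(u,(O_l)_l)$ is independent of $a$. By Lemma 7, knowing $(a,\mathcal F)$ is the same as knowing $(a,(O_l)_l)$.

Let $\mu$ now denote the law of $u$ given $(a,\mathcal F)$. It is a function of the $O_l$ alone. In particular, its mean $\mathbf m$ is independent of $a$.

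Let $\ell_l$ be the density of $u$ given the single observation $O_l$, and let $\theta_l$ be its mean. The density of $\mu$ is $g=L/\bar L$, where $L=\prod_l\ell_l$ and $\bar L=\int L\,d\sigma$. Let $\mathbb Q$ be the law under which the $O_l$ are independent, with their true marginals, and their number is Poisson as before. The true law of the $O_l$ is $\bar L\,d\mathbb Q$. Conditioning first on $a_l$ and using (4) gives
$$\Pi_k\ell_l=\mathbb E[P_k(t_l)\,\Pi_kg_l\mid O_l],\qquad\theta_l=\mathbb E[t_l\mathbf m_l\mid O_l].\tag{10}$$

Define
$$\Theta=\sum_l\theta_l,\qquad \chi_k=\mathbb E\|\Pi_k\ell_l\|_2^2,\qquad\lambda=\mathbb E|\theta_l|^2=\chi_1/r .$$
We write $\lambda_\nu$ when the child has type $\nu$. Let $J$ be the larger of the two values of $r\sum_{k\ge1}\chi_k$.

The observation $O_l$ is a function of $(t_l,\mathcal S_l)$ and of independent lengths. Proposition 5 and data processing therefore give $J\le C$. If $J=0$, then $q_1=q_2=0$. **We assume from now on that $J>0$.** All estimates below are uniform in $J$, however small it is.

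Let the children arrive at rate one during the interval $[0,d_\nu]$. Up to and including Lemma 9, we keep only those that have arrived by time $s$. The estimates are uniform in $s\le d_\nu$.

By rotation invariance, the random function $\ell_l-1$ is centered under $\mathbb Q$, with covariance
$$\kappa(\rho)=\sum_{k\ge1}\chi_kP_k(\rho),\qquad|s\kappa(\rho)|\le CJ(|\rho|+1/r).$$
Expand $L=\prod_l(1+(\ell_l-1))$. Terms of different orders are orthogonal under $\mathbb Q$, and the term of order $j$ has covariance $(s\kappa)^j/j!$. The term of order one contributes $0$ to $\bar L$ and contributes $\Theta$ to $\int uL\,d\sigma=\bar L\mathbf m$. Since $|e^{s\kappa}-1-s\kappa|\le C(s\kappa)^2$,
$$\mathbb E_{\mathbb Q}\|L-1\|_2^2\le CJ,\qquad\mathbb E_{\mathbb Q}(\bar L-1)^2\le\frac{CJ^2}r,\qquad\mathbb E_{\mathbb Q}|\bar L\mathbf m-\Theta|^2\le\frac{CJ^2}{r^{3/2}}.\tag{11}$$
In particular, the true law of the $O_l$ is within $o(1)$ of $\mathbb Q$ in total variation.

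Let $\Sigma$ be the covariance matrix of $\mu$, and let $\mathbf S=\int(uu^T-I/r)\,d\mu$. Matrix norms below are Frobenius norms. We have $\mathbb E\|g\|_2=\mathbb E_{\mathbb Q}\|L\|_2\le C$. Gaussian hypercontractivity gives $\|h\|_{16}\le C\|h\|_2$ for spherical harmonics $h$ of degree at most two. By duality,
$$\|\Pi_kg\|_2\le C\|g\|_{16/15}\le C\|g\|_2^{1/8}\qquad(k=1,2).$$
This gives the first bound below, and the Cauchy–Schwarz inequality gives the second:
$$\mathbb E(r|\mathbf m|^2)^4+\mathbb E(r\|\mathbf S\|)^4\le C,\qquad\mathbb E\langle\rho^4\rangle\le C/r^2.\tag{12}$$

**Lemma 9.**

*(i) Both $\sum_{k\ge2}\mathbb E\langle P_k(\rho)\rangle$ and $\sum_{k\ge2}\chi_k$ are at most $CJr^{-7/4}$.*

*(ii) $\mathbb E|\mathbf m|^4\le CJ^2r^{-9/8}$ and $\mathbb E|\theta_l|^4\le CJ^2r^{-25/8}$.*

*(iii) $\mathbb E\|r\Sigma-I\|^2=o(1)$.*

*Proof.* (i) The event $\bar L\ge1/2$ contributes at most $4r^{-2}\,\mathbb E_{\mathbb Q}\|L-1\|_2^2\le CJ/r^2$ to the first sum. In all cases, (3) and Hölder's inequality give
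$$\sum_{k\ge2}\langle P_k(\rho)\rangle\le\Big\langle\frac{\rho^2}{1-\rho}\Big\rangle\le\frac Cr\|g\|_{4/3}\le\frac Cr\|g\|_2^{1/2}.$$
So the event $\bar L<1/2$ contributes at most
$$\frac Cr\,\mathbb E_{\mathbb Q}\big[\|L\|_2^{1/2};\ \bar L<1/2\big]\le\frac Cr\,(J^2/r)^{3/4}.$$
The bound on the second sum follows, since (10) gives $\chi_k\le\mathbb E\|\Pi_kg_l\|_2^2/D_k$.

(ii) Let $F\le1$ be the supremum of $\mathbb E|\mathbf m|^4$ over both types and all $s$. By (10), $\mathbb E|\theta_l|^4\le3F/r^2$. Under $\mathbb Q$, the sum $\Theta$ is compound Poisson with isotropic summands, so
$$\mathbb E_{\mathbb Q}|\Theta|^2=s\lambda,\qquad\mathrm{Var}_{\mathbb Q}|\Theta|^2=s\,\mathbb E|\theta_l|^4+2(s\lambda)^2/r.\tag{13}$$
By (11), the event $\bar L<r^{-1/8}$ has true probability at most $CJ^2r^{-9/8}$. On its complement, since $|\mathbf m|\le1$,
$$\bar L|\mathbf m|^4\le r^{3/8}\min\big(|\bar L\mathbf m|^2,|\bar L\mathbf m|^4\big)\le r^{3/8}\big(16|\Theta|^4+4|\bar L\mathbf m-\Theta|^2\big).$$
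Take expectations under $\mathbb Q$ and use $\lambda\le J/r^2$. We get $F\le CJ^2r^{-9/8}+Cr^{-5/8}F$, which proves (ii).

(iii) We expand $\bar L\mathbf S=\int(uu^T-I/r)L\,d\sigma$ under $\mathbb Q$. A part of $L$ with covariance $\phi(\rho)$ gives a matrix with mean square norm $\langle(\rho^2-1/r)\phi(\rho)\rangle_0$.

- The term of order one gives at most $s\chi_2/D_2=O(r^{-11/4})$.
- The terms of order at least three give $O(r^{-5/2})$.
- In the term of order two, replace each $\ell_l-1$ by its linear part $r\theta_l\cdot u$. The error has covariance $s^2(\kappa^2-\chi_1^2\rho^2)/2$, and by (3) it gives $O(r^{-5/2})$.

What remains is $r/(r+2)$ times the traceless part of $\Theta\Theta^T-\sum_l\theta_l\theta_l^T$. The traceless part of the last sum has mean square norm at most $s\,\mathbb E|\theta_l|^4=o(r^{-2})$.

Denote traceless parts by a superscript $0$. In probability under $\mathbb Q$, and hence under the true law,
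$$r\|\bar L\mathbf S-(\Theta\Theta^T)^0\|\to0,\qquad\sqrt r\,|\bar L\mathbf m-\Theta|\to0,\qquad\bar L\to1,\qquad r|\Theta|^2=O(1).$$
Since $\Sigma^0=\mathbf S-(\mathbf m\mathbf m^T)^0$, it follows that $r\|\Sigma^0\|\to0$ in probability. By (12), the convergence also holds in $L^2$. Finally, $\|r\Sigma-I\|^2=r^2\|\Sigma^0\|^2+r|\mathbf m|^4$, and the last term has mean $O(1/r)$. ∎

**Lemma 10.** *For a root of type $\nu$ with all its children, $\mathbb E|\mathbf m-\Theta|^2=o(J/r^2)$, and*
$$q_\nu=d_\nu\lambda_{\nu'}-(d_\nu\lambda_{\nu'})^2+o(J/r^2).\tag{14}$$

*Proof.* Suppose that a child arrives at time $s$. Write its likelihood as $\ell=1+r\theta\cdot u+\tilde\ell$, where $\tilde\ell$ collects the harmonics of degree at least two. Let $\mathbb E'$ be the expectation under which this child is independent of the past. Its true conditional law has density
$$Z=\int\ell\,d\mu=1+Z_1+Z_2,\qquad Z_1=r\,\theta\cdot\mathbf m,\qquad Z_2=\int\tilde\ell\,d\mu .$$
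The jump $\delta$ of the posterior mean equals $\mathrm{Cov}_\mu(u,\ell)/Z$. Hence
$$Z(\delta-\theta)=(r\Sigma-I)\theta+\mathrm{Cov}_\mu(u,\tilde\ell)-(Z_1+Z_2)\,\theta .$$
By Lemma 9, (3) and (12),
$$\begin{aligned}
\mathbb E'|(r\Sigma-I)\theta|^2&=\frac\lambda r\,\mathbb E\|r\Sigma-I\|^2=o(J/r^3),\\
\mathbb E'|\mathrm{Cov}_\mu(u,\tilde\ell)|^2&\le\sum_{k\ge2}\chi_k\,\mathbb E\big\langle(|\rho|+3|\mathbf m|)\,|P_k(\rho)|\big\rangle\le CJr^{-13/4},\\
\mathbb E'Z_2^2&=\sum_{k\ge2}\chi_k\,\mathbb E\langle P_k(\rho)\rangle\le CJ^2r^{-7/2},\\
\mathbb E'Z_1^4&\le3r^2\,\mathbb E|\theta|^4\,\mathbb E|\mathbf m|^4\le CJ^2r^{-25/8}.
\end{aligned}$$
Also $(Z_1+Z_2)^2|\theta|^2\le Z_1^4+|\theta|^4+2Z_2^2$ and $|\delta-\theta|\le3$. Splitting according to whether $Z\ge1/2$, we obtain
$$\mathbb E'\big[Z|\delta-\theta|^2\big]\le2\,\mathbb E'|Z(\delta-\theta)|^2+C\,\mathbb E'[Z_1^4+Z_2^2]=o(J/r^3).$$

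Rotation invariance gives $\mathbb E[\theta_l\mid u]=\lambda u$. Therefore
$$\mathbf m_s-\Theta_s+\lambda\int_0^s\mathbf m_{s'}\,ds'$$
is a martingale of finite variation with jumps $\delta-\theta$. Its mean square at time $d_\nu$ is $d_\nu\cdot o(J/r^3)$. By (12), the integral term has mean square $O(J^2/r^3)$. This proves the first claim.

For (14), expand $\mathbb E|\mathbf m-\Theta|^2$ using
$$\mathbb E[\mathbf m\cdot\Theta]=\mathbb E[u\cdot\Theta]=d_\nu\lambda_{\nu'},\qquad\mathbb E|\Theta|^2=d_\nu\lambda_{\nu'}+(d_\nu\lambda_{\nu'})^2 .\qquad∎$$

### D. The cost of the unknown lengths

Attach a parent to a root of type $\nu$. Let $t$ be the cosine on the new edge, let $z=at$, and let $\theta=\mathbb E[t\mathbf m\mid z,\mathcal F]$ be the message of (10). By orthogonality,
$$\lambda_\nu=\frac{q_\nu}r-\eta_\nu,\qquad\eta_\nu=\mathbb E|t\mathbf m-\theta|^2.\tag{15}$$
The term $\eta_\nu$ is the loss from not knowing $a$.

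By Lemma 9(i), $\max(\lambda_1,\lambda_2)\ge J/(2r^2)$. Equations (14) and (15) then show that both $\lambda_\nu$ are of order $J/r^2$. With $e_\nu=r\eta_\nu/(d_\nu\lambda_{\nu'})$, these equations become
$$\lambda_\nu=\frac{d_\nu\lambda_{\nu'}}r\,\big(1-q_\nu-e_\nu+o(1/r)\big).$$
Multiply the equations for the two types, cancel $\lambda_1\lambda_2>0$, and take logarithms. Since $d_1d_2=(r+c)^2$,
$$r(q_1+q_2)+r(e_1+e_2)\le2c+o(1).\tag{16}$$
In particular, $\eta_\nu=O(J/r^3)$. It remains to bound $e_\nu$ from below. We first show that the message is almost linear in $z$.

**Lemma 11.** *There is an $\mathcal F$-measurable, rotation-equivariant vector $w$ such that $\zeta:=\mathbb E|\theta-zw|^2=o(J/r^3)$.*

*Proof.* Let $\mathbb P^*$ have density $z^2=a^2t^2$ with respect to the true law. Under $\mathbb P^*$, the variables $a$, $t$ and $(O_l)_l$ remain independent. Put
$$w=\mathbb E^*[\mathbf m/a\mid\mathcal F],\qquad\xi=\mathbf m/a-w,\qquad\phi=\mathbb E^*[\xi\mid z,\mathcal F].$$
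Then $\theta=z(w+\phi)$, so $\zeta=\mathbb E^*|\phi|^2$ and $\mathbb E^*|\xi|^2=\eta_\nu+\zeta$. Lemma 9(ii) gives $\mathbb E^*|\xi|^4\le CJ^2$. Thus the truncation $\tilde\phi=\phi\,\mathbf 1\{|\phi|\le r^2\sqrt J\}$ satisfies
$$\zeta\le\mathbb E^*[\xi\cdot\tilde\phi]+CJ/r^4 .$$

Call $a$ typical if $|a^2/r-1|\le r^{-1/4}$. Atypical values have negligible probability. The conditional density of $z$ given $a$ converges to $z^2e^{-z^2/2}/\sqrt{2\pi}$, uniformly over typical $a$ and over compact sets of $z$. These conditional laws therefore share a common component of mass $1-h$, where $h=o(1)$.

Let $\mathcal H$ be the event that $a$ is typical and $z$ is drawn from the common component. Since $\mathbb E^*[\xi\mid\mathcal F]=0$, the quantity $\mathbb E^*[\xi\cdot\tilde\phi;\mathcal H]$ equals minus an expectation over atypical $a$. By the truncation and the fourth moment bound, it is $J$ times a negligible quantity. On the complement,
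$$\mathbb E^*[\xi\cdot\tilde\phi;\mathcal H^c]\le\frac\zeta2+\frac12\,\mathbb E^*\big[|\xi|^2;\mathcal H^c\big]\le\frac\zeta2+\frac h2(\eta_\nu+\zeta)+o(J/r^3).$$
Since $\eta_\nu=O(J/r^3)$, the claim follows. ∎

**Lemma 12.** $\displaystyle re_\nu\ge\frac{2r}{r+d_\nu}-o(1)$.

*Proof.* Apply Lemma 11 to the children and put $V=\sum_lM_lw_l$. This vector is $\mathcal F$-measurable, and $V/a=\sum_lz_lw_l$.

By equivariance, $\mathbb E[\theta_l-z_lw_l\mid u]=bu$, where $b=\mathbb E[\theta_l\cdot(\theta_l-z_lw_l)]$. Hence $b^2\le\lambda_{\nu'}\zeta$, where $\zeta$ refers to a child, and
$$\mathbb E|\Theta-V/a|^2=d_\nu\zeta+d_\nu^2b^2=o(J/r^2).$$
By Lemma 10, $t\mathbf m$ is then within $o(J/r^3)$ of $tV/a=zV/a^2$ in mean square. Writing $\hat\omega=\mathbb E[a^{-2}\mid z,\mathcal F]$, we conclude that
$$re_\nu=\mathbb E\Big[rt^2\cdot\frac{|V/a|^2}{d_\nu\lambda_{\nu'}}\cdot r(1-a^2\hat\omega)^2\Big]+o(1).$$

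By (13) and Lemma 9(ii), $|\Theta|^2/(d_\nu\lambda_{\nu'})\to1$ in probability under $\mathbb Q$, and hence under the true law. So the middle factor, which is independent of $t$, tends to $1$ in probability. The first factor only changes the law of $t$; let $\mathbb E^\circ$ denote the resulting expectation. For every fixed $\Lambda$,
$$re_\nu\ge\mathbb E^\circ\min\{\Lambda,\ r(1-a^2\hat\omega)^2\}-o(1).\tag{17}$$

The right side is the risk of an estimator of $a$ under a bounded loss. We may therefore change the joint law by $o(1)$ in total variation, and we may give the estimator more information. We make three such changes.

1. Replace the law of $(O_l)_l$ by $\mathbb Q$, using (11), and reveal the lengths $a_l$. The $t_l$ are now independent of each other and of the pairs $(a_l,\mathcal F_l)$. Only the numbers $at_l$ and $at$ carry information about $a$.
2. Replace the $\sqrt r\,t_l$ by independent standard Gaussians. The ratio of the two densities at $y$ is $1+O((1+y^4)/r)$ for $|y|\le r^{1/8}$, and the tails are negligible. The squared Hellinger distance is thus $O(r^{-2})$ per child and $O(1/r)$ in total.
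3. Replace $at$ by $\sqrt r\,t$. This is allowed by the convergence of densities noted in Lemma 11.

The number $N\sim\mathrm{Poi}(d_\nu)$ of children and the variable $a^2\chi_N^2$ now form a sufficient statistic. Equivalently, the estimator sees $N$ and $G+G'$, where
$$G=\sqrt r\,\log(a^2/r),\qquad G'=\sqrt r\,\log(\chi_N^2/N).$$
By the local limit theorem, conditionally on a typical $N$, these are within $o(1)$ in total variation of independent centered Gaussians with variances $2$ and $2r/d_\nu$.

Put $\hat G=-\sqrt r\log(r\hat\omega)$. The loss in (17) converges uniformly to $\min\{\Lambda,(G-\hat G)^2\}$. In the Gaussian model, the posterior of $G$ is Gaussian with variance $2r/(r+d_\nu)$, and its mean minimizes the expected truncated loss. Letting $r\to\infty$ and then $\Lambda\to\infty$ proves the lemma. ∎

### E. Proof of Theorem 1

If $J=0$, then $\Gamma_n^*\to0$ by Lemma 4. Consider a sequence of ranks $r\to\infty$ along which $J>0$. Since
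$$\frac{2r}{r+d_1}+\frac{2r}{r+d_2}\longrightarrow\frac2{1+\sqrt\alpha}+\frac{2\sqrt\alpha}{1+\sqrt\alpha}=2,$$
inequality (16) and Lemma 12 give
$$0\le r(q_1+q_2)\le2(c-1)+o(1).$$
For $c<1$ this is impossible. Hence $J=0$ for all large $r$, which proves (a).

For $c>1$, equations (14) and (15), with $\eta_\nu=O(J/r^3)$, give $q_1=(\sqrt\alpha+o(1))\,q_2$. Therefore
$$r^2q_1q_2\le\frac{4\sqrt\alpha}{(1+\sqrt\alpha)^2}\,(c-1)^2+o(1).$$
By Lemma 4, $\limsup_n\Gamma_n^*$ is at most (1). Sections IV A and IV B show that the algorithm attains (1). This proves (b). ∎

## VI. Conclusion

For Gaussian factors of large fixed rank, the transition predicted for MaCBetH can be lowered from $\epsilon=r+2+o(1)$ to $\epsilon=r+1+o(1)$, and no further. At this precision the computational and information-theoretic transitions coincide. Above the transition, within a bounded distance of it, a sum over reweighted paths explains the optimal fraction of the variance to leading order.

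Our results are asymptotic in the rank, and the exact value of $\epsilon^*(r,\alpha)$ at small $r$ remains open. It would also be useful to know whether the Bethe Hessian itself reaches $r+1+o(1)$ once the entries are normalized by the estimated lengths of Sec. III. That would give a practical algorithm with the optimal transition.
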